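# Active Set Identification without Nondegeneracy by a Modified Smoothing Method for Analytic Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a mathematical program with complementarity constraints (MPCC) whose data are real analytic. Lin and Fukushima identified the active sets at the limit of a smoothing continuation method under asymptotically weak nondegeneracy, and asked for an identification function that needs less. We answer this question for a modified method, which has a vanishing concave term in the objective and weights in the smoothing equations. Suppose that the iterates satisfy the weak second-order necessary condition, and that either the MPCC-LICQ holds at the limit, or the constraints are affine and the weights are generic. We prove that every constraint active at the limit is $o(\epsilon^{2/3})$ at the iterates, where $\epsilon$ is the smoothing parameter. No strict complementarity, second-order sufficiency, error bound or isolatedness is assumed, and the affine case needs no constraint qualification. Under the MPCC-LICQ the limit is also B-stationary. For the unmodified method, no fixed power of $\epsilon$ can serve as a threshold, even on convex quadratic objectives.

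**Key Words.** mathematical program with complementarity constraints, smoothing continuation method, identification function, asymptotically weak nondegeneracy, weak second-order necessary condition, generic weights.

## 1 Introduction

Mathematical programs with complementarity constraints arise in bilevel optimization and in many equilibrium models [14]. We study the problem

$$
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & g(z)\le 0,\quad h(z)=0,\\
& G(z)\ge 0,\quad H(z)\ge 0,\quad G(z)^TH(z)=0,
\end{aligned}\tag{P}
$$

where $f:\Re^n\to\Re$, $g:\Re^n\to\Re^p$, $h:\Re^n\to\Re^q$ and $G,H:\Re^n\to\Re^m$ are real analytic.

The smoothing continuation method of Fukushima and Pang [10] replaces complementarity by $G_iH_i=\epsilon^2$ with $G_i,H_i>0$, and lets $\epsilon$ tend to zero. Lin and Fukushima [13] proposed to stop this process by reading the active sets of the limit from an iterate and then solving one ordinary nonlinear program. Their identification functions require *asymptotically weak nondegeneracy*: whenever $G_i$ and $H_i$ both tend to zero, they do so in the same order. This is a hypothesis on the unknown sequence, and it is still regarded as hard to enforce [22]. Two further algorithms in [13] avoid it by trying several index sets, under assumptions on the points returned by the solver. Finding an identification function that works under weaker conditions was left open.

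The general theory of identification does not settle this question. It uses either strict complementarity [3] or a bound on the distance to the solution, which comes from second-order sufficiency [11, 18], a local error bound [23], or analyticity near an isolated stationary point [9]. For MPCCs, even a Newton-type method may identify degenerate indices only asymptotically [16]. Other methods reach B-stationary points by elastic penalties [2] or by combinatorial subproblems [17], without determining the active sets of a smoothing limit.

In this paper we modify the smoothing problem so that the active constraints converge fast, however slowly the iterates converge. We add a small logarithmic term that attracts the iterates to the constraints, and we use the equations $G_iH_i=w_i\epsilon^2$. Our results are as follows.

1. Suppose that the iterates satisfy the weak second-order necessary condition. Suppose also that the MPCC-LICQ holds at the limit, or that the constraints are affine and $w$ is generic. Then every constraint active at the limit is $o(\epsilon^{2/3})$, and $\|\min(G,H)\|^{1/2}$ is an identification function. This covers all linear and quadratic programs with linear complementarity constraints, however degenerate.
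2. In the MPCC-LICQ case the limit is B-stationary. A hybrid algorithm then terminates finitely if the limit is a local minimizer, strict or not, and the final subproblems are solved near the iterates.
3. For stationary iterates, with no second-order condition and no constraint qualification, the threshold $1/|\log\epsilon|$ identifies the active sets for almost all coefficients of the logarithmic term.

These results concern the modified method. For the unmodified method we show that the active constraints may vanish with an exponent that is exponentially small in $m$.

Logarithmic terms are a familiar means of promoting sparsity [4]. Chen, Xu and Ye [5] used second-order conditions to bound the nonzero variables of concavely penalized problems from below. Such bounds vanish with the penalty parameter, whereas we need a bound that persists. We obtain it by testing the second-order condition on the velocity of a curve of stationary points. Our use of generic weights is related in spirit to the transversality of a general translate [12].

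Section 2 collects definitions and facts about subanalytic sets. Section 3 presents the method and proves the results. Section 4 examines the assumptions and gives an application to central paths.

## 2 Preliminaries

Let $\mathcal F$ be the feasible region of (P). For $z\in\mathcal F$, let $\mathcal A(z)$ be the collection of those constraints among $g_l,G_i,H_i$ that vanish at $z$. We write

$$
\mathcal I_g(z):=\{l\mid g_l(z)=0\},\qquad \beta(z):=\{i\mid G_i(z)=H_i(z)=0\}.
$$

**Definition 2.1** The *MPCC-LICQ* holds at $z^*\in\mathcal F$ if the gradients at $z^*$ of the components of $h$ and of the members of $\mathcal A(z^*)$ are linearly independent.

**Definition 2.2** A point $z^*\in\mathcal F$ is *B-stationary* if $\nabla f(z^*)^Td\ge0$ for every $d$ in the tangent cone of $\mathcal F$ at $z^*$. It is *strongly stationary* if

$$
\nabla f(z^*)+\nabla g(z^*)\lambda+\nabla h(z^*)\pi-\nabla G(z^*)\lambda_G-\nabla H(z^*)\lambda_H=0
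$$

for multipliers that vanish on inactive constraints and satisfy

$$
\lambda\ge0,\qquad \lambda_{G,i}\ge0,\ \ \lambda_{H,i}\ge0\quad(i\in\beta(z^*)).\tag{2.1}
$$

Strongly stationary points are B-stationary, and a local minimizer at which the MPCC-LICQ holds is strongly stationary [19].

**Definition 2.3** [13] A function $\rho\ge0$ is an *identification function* for a sequence $z^k\to z^*\in\mathcal F$ if $\rho(z^k)\to0$ and, for all large $k$,

$$
\begin{aligned}
\max\{G_i(z^k),H_i(z^k)\}&\le\rho(z^k),\qquad i\in\beta(z^*),\\
\min\{G_i(z^k),H_i(z^k)\}&\le\rho(z^k),\qquad i\notin\beta(z^*).
\end{aligned}
$$

We call a set or map *definable* if it is globally subanalytic. The following facts may be found in [6, 7, 8].

**(D1)** A set is definable if it is described by polynomial equations and inequalities, analytic functions restricted to closed balls, logical connectives and quantifiers over real variables. Every definable family of nonempty sets has a definable selection.

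**(D2)** Every point in the closure of a definable set is the limit of a definable curve in that set.

**(D3)** A definable function $\varphi:(0,\epsilon_0)\to\Re$ is, near $0$, either zero or a convergent Laurent series in $\epsilon^{1/N}$, for some integer $N$, with finitely many negative powers. Its lowest exponent is denoted by $\operatorname{ord}\varphi$.

**(D4)** A definable set is a finite disjoint union of definable $C^2$ manifolds. The image of such a manifold under a definable $C^1$ map of rank at most $J$ has dimension at most $J$. In a definable family, the parameters whose fibers have dimension $e$ form a definable set $Y$, and the part of the family over $Y$ has dimension $\dim Y+e$.

An *arc* is a definable map of $\epsilon\in(0,\epsilon_0)$. We decrease $\epsilon_0$ whenever necessary. By (D2) and (D3), a definable set of pairs $(\epsilon,z)$ with $\epsilon>0$ that has $(0,z^*)$ in its closure contains the graph of an arc converging to $z^*$.

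We write $\dot\varphi:=\epsilon\,d\varphi/d\epsilon$. By (D3), scalar arcs have the properties

$$
\begin{aligned}
\varphi=O(\epsilon^a)\ &\Longrightarrow\ \dot\varphi=O(\epsilon^a),\\
\varphi\text{ bounded}\ &\Longrightarrow\ \dot\varphi\to0,\\
\varphi\ne0\ &\Longrightarrow\ \dot\varphi/\varphi\to\operatorname{ord}\varphi .
\end{aligned}\tag{2.2}
$$

## 3 Active Set Identification for MPCC

### 3.1 A modified smoothing continuation method

Fix rational numbers $\sigma$ and $\tau$ with $2/3\le\sigma<\tau<1$, and put

$$
r:=\epsilon^\sigma,\qquad \delta:=\epsilon^\tau .
$$

Thus $\epsilon/\delta\to0$ and $\delta/r\to0$. Let $J:=m+p$ and

$$
s_i:=G_i+H_i\quad(i=1,\dots,m),\qquad s_{m+l}:=-g_l\quad(l=1,\dots,p).
$$

For fixed positive vectors $w\in\Re^m$ and $\omega\in\Re^J$, consider

$$
\begin{aligned}
\min\quad & F_\epsilon(z):=f(z)+\delta\sum_{j=1}^J\omega_j\log\big(s_j(z)+r\big)\\
\text{s.t.}\quad & g(z)\le0,\quad h(z)=0,\\
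& G_i(z)H_i(z)=w_i\epsilon^2,\quad G_i(z)>0,\quad H_i(z)>0,\quad i=1,\dots,m.
\end{aligned}\tag{$P_\epsilon$}
$$

The last line is equivalent to the perturbed Fischer–Burmeister equations $G_i+H_i-\sqrt{G_i^2+H_i^2+2w_i\epsilon^2}=0$. The logarithmic term has the sign opposite to that of a barrier. On bounded sets of feasible points,

$$
\nabla F_\epsilon-\nabla f=O(\delta/r)\to0.\tag{3.1}
$$

The Lagrangian of $(P_\epsilon)$ is

$$
L_\epsilon:=F_\epsilon+\lambda^Tg+\pi^Th-\sum_{i=1}^m\mu_i\,(G_iH_i-w_i\epsilon^2).
$$

At a feasible point $z$ we define the subspaces

$$
\begin{aligned}
\mathcal V(z)&:=\{v\mid \nabla h(z)^Tv=0,\ \ \nabla g_l(z)^Tv=0,\ l\in\mathcal I_g(z)\},\\
\mathcal T(z)&:=\{v\in\mathcal V(z)\mid \nabla(G_iH_i)(z)^Tv=0,\ i=1,\dots,m\}.
\end{aligned}
$$

**Definition 3.1** Fix $K\ge0$. A feasible point $z$ of $(P_\epsilon)$ is a *second-order point* if there are multipliers $(\lambda,\pi,\mu)$ with $\lambda\ge0$, $\lambda^Tg(z)=0$ and

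$$
\|\nabla_zL_\epsilon\|\le K\delta,\qquad v^T\nabla_z^2L_\epsilon\,v\ge-K\delta\|v\|^2\quad\forall v\in\mathcal T(z).\tag{3.2}
$$

For $K=0$ this means stationarity together with the weak second-order necessary condition used in [10, 13]. A positive $K$ allows errors in both conditions, but not in feasibility.

**Definition 3.2** Let $g,h,G,H$ be affine, and let $\mathbb K$ be the subfield of $\Re$ generated by their coefficients. We call $w$ *generic* if $w_1,\dots,w_m$ are algebraically independent over $\mathbb K$.

Since $\mathbb K$ is countable, a vector drawn uniformly from $[1,2]^m$ is generic with probability one. Genericity does not depend on $f$.

**Theorem 3.1** *Let $\epsilon_k\to0$, let $z^k$ be a second-order point of $(P_{\epsilon_k})$, and let $z^k\to z^*$. Suppose that one of the following conditions holds:*

*(a) the MPCC-LICQ holds at $z^*$;*

*(b) $g,h,G,H$ are affine and $w$ is generic;*

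*(c) $m=0$, that is, (P) is an ordinary nonlinear program.*

*Then every member of $\mathcal A(z^*)$ has value $o(\epsilon_k^\sigma)$ at $z^k$.*

The proof is given in Sections 3.2 and 3.3. We first derive the identification result. Let $\mathcal A^k$ be the collection of those constraints among $g_l,G_i,H_i$ whose absolute value at $z^k$ is at most $\sqrt{\epsilon_k}$.

**Corollary 3.1** *Under the assumptions of Theorem 3.1, $\mathcal A^k=\mathcal A(z^*)$ for all large $k$. If $m\ge1$, then*

$$
\rho(z):=\|\min(G(z),H(z))\|^{1/2}
$$

*is an identification function for $\{z^k\}$.*

*Proof:* Inactive constraints stay away from zero, so the first assertion follows from $\sigma\ge2/3$. Clearly $\rho(z^k)\to0$, and hence $\min\{G_i,H_i\}\le\rho^2\le\rho$ at $z^k$ for large $k$. For $i\in\beta(z^*)$, Theorem 3.1 gives

$$
\frac{\max\{G_i,H_i\}^2}{\min\{G_i,H_i\}}=\frac{\max\{G_i,H_i\}^3}{w_i\epsilon_k^2}\to0.\tag{3.3}
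$$

Thus $\max\{G_i,H_i\}\le\rho$ at $z^k$ for large $k$. $\square$

**Remark 3.1** The theorem is uniform on compact sets. Let $Z$ be compact, and suppose that (b) or (c) holds, or that the MPCC-LICQ holds on $Z\cap\mathcal F$. Then there is $c>0$ such that, for small $\epsilon$, every second-order point $z\in Z$ satisfies

$$
s_j(z)\le\epsilon^\sigma\quad\text{or}\quad s_j(z)\ge c,\qquad j=1,\dots,J.
$$

Otherwise a convergent subsequence would contradict Theorem 3.1.

### 3.2 Estimates for the smoothed constraints

We need to follow a change of $\epsilon$ by a short displacement. More precisely, we look for a vector $d$ with

$$
d\in\mathcal V(z),\qquad \nabla(G_iH_i)^Td=2w_i\epsilon^2\ \ (i=1,\dots,m),\qquad \|d\|=O(\epsilon).\tag{3.4}
$$

Under the MPCC-LICQ this is easy.

**Lemma 3.1** *Let the MPCC-LICQ hold at $z^*$. For small $\epsilon$ and feasible points $z$ of $(P_\epsilon)$ near $z^*$, the matrix with columns*

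$$
\begin{gathered}
\nabla h,\qquad \nabla g_l\ \ (l\in\mathcal I_g(z^*)),\qquad \nabla G_i,\ \nabla H_i\ \ (i\in\beta(z^*)),\\
\nabla(G_iH_i)/s_i\ \ (i\notin\beta(z^*))
\end{gathered}\tag{3.5}
$$

*has full column rank, with least singular value bounded away from zero. There is a vector $d$ satisfying (3.4). At second-order points, $\lambda$, $\pi$, $\mu_iG_i$ and $\mu_iH_i$ are bounded.*

*Proof:* For $i\notin\beta(z^*)$, the vector $\nabla(G_iH_i)/s_i$ is continuous near $z^*$. At $z^*$ it equals the gradient of the active member of the pair. This proves the first assertion.

To obtain $d$, prescribe the inner product zero with the columns belonging to $h$ and $g$. Prescribe the inner product $2w_i\epsilon^2/s_i$ with each column belonging to the $i$th pair. These numbers are $O(\epsilon)$ because $s_i\ge2\sqrt{w_i}\,\epsilon$, so the solution of least norm satisfies (3.4).

By (3.1) and (3.2), the multiplier terms of $\nabla_zL_\epsilon$ have a bounded sum. This sum is a linear combination of the columns (3.5), whose coefficients are therefore bounded. The last assertion follows. $\square$

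For affine constraints, generic weights take the place of the constraint qualification. Put

$$
\Lambda_i(v):=\frac{\nabla G_i^Tv}{G_i}+\frac{\nabla H_i^Tv}{H_i}=\frac{\nabla(G_iH_i)^Tv}{w_i\epsilon^2}.
$$

**Lemma 3.2** *Let $g,h,G,H$ be affine and let $w$ be generic. Let $z(\epsilon)$ be a bounded arc of feasible points of $(P_\epsilon)$. Then there is a constant $C$ such that the following statements hold for small $\epsilon$.*

*(i) For every $b\in\Re^m$ there is $v\in\mathcal V(z(\epsilon))$ with $\|v\|\le C\|b\|$ and $s_i\Lambda_i(v)=b_i$ for all $i$.*

*(ii) There is a vector $d$ satisfying (3.4).*

*Proof:* The set $\mathcal I_g(z(\epsilon))$ is constant for small $\epsilon$. Hence the arc lies in a fixed affine space, given by equations with coefficients in $\mathbb K$, whose direction space is $\mathcal V:=\mathcal V(z(\epsilon))$. Write

$$
z(\epsilon)=\sum_{\ell\ge0}z_\ell\,\epsilon^\ell
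$$

with rational exponents. Then $z_\ell\in\mathcal V$ for $\ell>0$.

Let $a$ denote any of the functions $G_i,H_i$. Along the arc, $a=\bar a\,\epsilon^{\ell(a)}(1+o(1))$ with $\bar a>0$ and $\ell(a)\ge0$. Feasibility gives

$$
\ell(G_i)+\ell(H_i)=2,\qquad \bar G_i\bar H_i=w_i.\tag{3.6}
$$

Put $\theta_i:=\operatorname{ord}s_i\in[0,1]$. The two members of the $i$th pair have the orders $\theta_i$ and $2-\theta_i$.

(i) For $k=1,\dots,m$, consider the derivation $w_k\,\partial/\partial w_k$ of the field $\mathbb K(w)$. In characteristic zero, a derivation extends to every larger field. We thus obtain a derivation $\partial_k:\Re\to\Re$ that vanishes on $\mathbb K$ and satisfies $\partial_kw_k=w_k$ and $\partial_kw_i=0$ for $i\ne k$.

Apply it componentwise, and put $u^{k,\ell}:=\partial_kz_\ell$. Applying $\partial_k$ to the affine equations satisfied by $z_\ell$, including the case $\ell=0$, we obtain $u^{k,\ell}\in\mathcal V$ and

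$$
\nabla a^Tu^{k,\ell}=0\ \ \text{if }\ell<\ell(a),\qquad \nabla a^Tu^{k,\ell}=\partial_k\bar a\ \ \text{if }\ell=\ell(a).\tag{3.7}
$$

Applying it to the second equation in (3.6), we obtain

$$
\frac{\partial_k\bar G_i}{\bar G_i}+\frac{\partial_k\bar H_i}{\bar H_i}=
\begin{cases}1,&i=k,\\0,&i\ne k.\end{cases}\tag{3.8}
$$

Define bounded vectors in $\mathcal V$ by

$$
v^k:=\sum_{\ell\in\{\theta_k,\,2-\theta_k\}}\epsilon^{\ell-\theta_k}u^{k,\ell},
$$

where the sum has one term if $\theta_k=1$. Consider the matrix $M$ with entries

$$
M_{ik}:=\epsilon^{\theta_i}\Lambda_i(v^k)
=\sum_{\ell\in\{\theta_k,\,2-\theta_k\}}\ \sum_{a=G_i,H_i}
\epsilon^{\theta_i-\theta_k+\ell-\ell(a)}\,\frac{\nabla a^Tu^{k,\ell}}{\bar a}\,(1+o(1)).
$$

By (3.7), only terms with $\ell\ge\ell(a)$ occur. There are three cases.

- If $\theta_i>\theta_k$, every such term has a positive exponent. Hence $M_{ik}\to0$.
- If $\theta_i=\theta_k$, only the terms with $\ell=\ell(a)$ survive in the limit. Hence $M_{ik}$ tends to the quantity in (3.8).
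- If $\theta_i<\theta_k$, the member of order $2-\theta_i$ contributes nothing. The other member contributes the exponents $\ell-\theta_k\ge0$. Hence $M_{ik}$ has a finite limit.

After the pairs are ordered by $\theta_i$, the limit of $M$ is triangular with unit diagonal. Therefore $M^{-1}$ is bounded. Since $s_i/\epsilon^{\theta_i}$ has a positive limit, a suitable linear combination of the $v^k$ proves (i).

(ii) Put $d^0:=2\sum_{\ell>1}z_\ell\epsilon^\ell$. Then $d^0\in\mathcal V$ and $d^0=O(\epsilon)$. We claim that

$$
s_i\big(2-\Lambda_i(d^0)\big)=O(\epsilon),\qquad i=1,\dots,m.\tag{3.9}
$$

If $\theta_i<1$, the smaller member $a$ of the pair has order greater than one, so $\nabla a^Td^0=2a$ exactly. The larger member contributes $O(\epsilon/s_i)$ to $\Lambda_i(d^0)$. If $\theta_i=1$, then $\Lambda_i(d^0)=O(1)$ and $s_i=O(\epsilon)$. This proves (3.9).

By (i), a correction of size $O(\epsilon)$ turns $d^0$ into a vector $d\in\mathcal V$ with $\Lambda_i(d)=2$ for all $i$. $\square$

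**Remark 3.2** In cases (a) and (b), local minimizers of $(P_\epsilon)$ near $z^*$ are second-order points with $K=0$ when $\epsilon$ is small.

In case (a), Lemma 3.1 gives the standard LICQ. In case (b), the functionals $\Lambda_i$ are linearly independent on $\mathcal V(z)$ at all such feasible points, since otherwise (D2) would give an arc contradicting Lemma 3.2(i). The products $G_iH_i$ and a maximal independent set of active affine constraints can then be used as part of a local coordinate system. In these coordinates all active constraints are affine, so the usual necessary conditions hold.

### 3.3 Proof of Theorem 3.1

If exactly one member of a pair vanishes at $z^*$, its value at $z^k$ is $O(\epsilon_k^2)$. It therefore suffices to show that $s_j(z^k)=o(\epsilon_k^\sigma)$ whenever $s_j(z^*)=0$.

Suppose that this fails for an index $j_0$. Then $s_{j_0}(z^k)\ge\kappa\epsilon_k^\sigma$ along a subsequence, for some $\kappa>0$. The derivatives of $F_\epsilon$ contain no logarithm. Hence, by (D1), the second-order points in a closed ball around $z^*$ that satisfy $s_{j_0}\ge\kappa r$ form a definable family in $\epsilon$. We obtain an arc $z(\epsilon)\to z^*$ of second-order points with

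$$
s_{j_0}\ge\kappa r,\qquad s_{j_0}\to0,\tag{3.10}
$$

together with an arc of multipliers. We may assume that $\mathcal I_g(z(\epsilon))$ is constant. Put

$$
W:=\nabla_z^2L_\epsilon,\qquad \eta:=\nabla_zL_\epsilon,\qquad e_i:=\mu_iw_i\epsilon^2 .
$$

Let $d$ satisfy (3.4). It is supplied by Lemma 3.1 or 3.2, and we take $d=0$ in case (c).

We first show that

$$
d^TWd\le C\epsilon,\qquad R:=2\epsilon^2\sum_{i=1}^m w_i\dot\mu_i=O(\epsilon).\tag{3.11}
$$

Here and below, $C$ denotes constants independent of $\epsilon$. Both statements are trivial in case (c), so we consider (a) and (b).

In both cases,

$$
|e_i|\le Cs_i .\tag{3.12}
$$

In case (a) this holds because $e_i=(\mu_iG_i)H_i$ and $\mu_iG_i$ is bounded. In case (b) we use the identity

$$
(\nabla F_\epsilon-\eta)^Tv=\sum_{i=1}^m e_i\Lambda_i(v),\qquad v\in\mathcal V(z),\tag{3.13}
$$

which is valid in all cases. The vector $\nabla F_\epsilon-\eta$ is bounded. Taking unit vectors $b$ in Lemma 3.2(i) gives (3.12).

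Next, for every $v\in\Re^n$,

$$
v^TWv\le C\|v\|^2-2\sum_{i=1}^m\mu_i(\nabla G_i^Tv)(\nabla H_i^Tv).\tag{3.14}
$$

Indeed, the Hessian of the logarithmic term is a negative semidefinite matrix plus a matrix of size $O(\delta/r)$. The Hessians of $g,h,G,H$ have bounded coefficients in case (a), and they vanish in case (b).

Let $a$ be the larger member of the $i$th pair, and put $\xi_i:=\nabla a^Td/a$. Then $\xi_i=O(\epsilon/s_i)$, and in particular $\xi_i$ is bounded. Since $\Lambda_i(d)=2$, (3.12) gives

$$
\mu_i(\nabla G_i^Td)(\nabla H_i^Td)=e_i\,\xi_i(2-\xi_i)=O(\epsilon).
$$

Together with (3.14), this proves the first part of (3.11).

For the second part, put $E:=\sum_i e_i$. Identity (3.13) with $v=d$ gives $E=O(\epsilon)$. By (2.2), $\dot E=O(\epsilon)$ as well. Hence $R=2\dot E-4E=O(\epsilon)$.

We now differentiate $\eta=\nabla_zL_\epsilon$ along the arc. This gives

$$
\dot\eta=W\dot z+\psi+\nabla g\,\dot\lambda+\nabla h\,\dot\pi-\sum_{i=1}^m\dot\mu_i\nabla(G_iH_i),\tag{3.15}
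$$

where the explicit dependence of $\delta$ and $r$ on $\epsilon$ produces

$$
\psi:=\delta\sum_{j=1}^J\omega_j\Big(\tau-\frac{\sigma r}{s_j+r}\Big)\frac{\nabla s_j}{s_j+r}.
$$

Differentiating the active constraints shows that $\dot z\in\mathcal V(z)$ and $\nabla(G_iH_i)^T\dot z=2w_i\epsilon^2$. The vector $d$ satisfies the same equations, and the multipliers of inactive constraints vanish identically. Thus (3.15) yields

$$
y^TW\dot z=R+y^T(\dot\eta-\psi)\qquad\text{for }y=\dot z\text{ and }y=d .
$$

The vector $v:=\dot z-d$ belongs to $\mathcal T(z)$, and it follows that

$$
v^TWv=-R+(\dot z-2d)^T(\dot\eta-\psi)+d^TWd.\tag{3.16}
$$

By (2.2), $\dot z\to0$ and $\dot\eta=O(\delta)$. Hence $(\dot z-2d)^T\dot\eta=o(\delta)$. Moreover, $d^T\psi=O(\epsilon\delta/r)=o(\delta)$. Since $v\to0$, (3.2) gives $v^TWv\ge-o(\delta)$. Substituting these estimates and (3.11) into (3.16), and using $\epsilon=o(\delta)$, we obtain

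$$
\limsup_{\epsilon\to0}\ \frac{\psi^T\dot z}{\delta}\le0.\tag{3.17}
$$

On the other hand,

$$
\frac{\psi^T\dot z}{\delta}=\sum_{j=1}^J\omega_j\Big(\tau-\frac{\sigma r}{s_j+r}\Big)\frac{\dot s_j}{s_j+r},
$$

and each factor in parentheses lies in $[\tau-\sigma,\tau]$. If $s_j(z^*)>0$, the $j$th term tends to zero. If $s_j$ vanishes identically on the arc, so does the term. In the remaining case, $\dot s_j/s_j\to\operatorname{ord}s_j>0$, and the term is positive for small $\epsilon$. By (3.10), therefore,

$$
\liminf_{\epsilon\to0}\ \frac{\psi^T\dot z}{\delta}\ \ge\ \omega_{j_0}(\tau-\sigma)\,\frac{\kappa}{1+\kappa}\,\operatorname{ord}s_{j_0}\ >\ 0 .
$$

This contradicts (3.17) and completes the proof. $\square$

### 3.4 A hybrid algorithm for MPCC

The B-stationarity results of [10] and [20] assume asymptotically weak nondegeneracy and upper-level strict complementarity, respectively. The curvature argument of [10] needs only (3.3), which we have now proved.

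**Theorem 3.2** *In case (a) of Theorem 3.1, the point $z^*$ is strongly stationary, and hence B-stationary.*

*Proof:* By Lemma 3.1, we may pass to a subsequence along which $\lambda$, $\pi$, $\mu_iH_i$ and $\mu_iG_i$ converge. Denote the last two limits by $\lambda_{G,i}$ and $\lambda_{H,i}$. By (3.1) and (3.2), the limits satisfy the equation in Definition 2.2. For $i\notin\beta(z^*)$ the multiplier $\mu_i$ is bounded, so the limit multiplier of the inactive member is zero. It remains to check the signs for $i\in\beta(z^*)$.

Suppose that one of $\lambda_{G,i},\lambda_{H,i}$ is negative. After passing to a subsequence and possibly exchanging $G_i$ and $H_i$, we have $G_i\ge H_i$ and $\mu_iG_i\le-\kappa<0$ at $z^k$.

By Lemma 3.1 there are bounded vectors $v$ with

$$
\nabla G_i^Tv=1,\qquad \nabla H_i^Tv=-H_i/G_i
$$

that are orthogonal to all other columns in (3.5). They belong to $\mathcal T(z^k)$. In (3.14), the other pairs contribute a bounded amount. Hence, by (3.3),

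$$
v^T\nabla_z^2L_{\epsilon_k}v\ \le\ C+2\mu_i\frac{H_i}{G_i}\ \le\ C-2\kappa\,\frac{w_i\epsilon_k^2}{G_i^3}\ \to\ -\infty .
$$

This contradicts (3.2). $\square$

The following variant of Algorithm H of [13] uses a final subproblem with equality constraints only.

**Algorithm L:**

**Step 0:** Choose $\sigma,\tau,w,\omega,K$ as in Section 3.1, and choose $\epsilon_0>0$. Set $k:=0$.

**Step 1:** Compute a second-order point $z^k$ of $(P_{\epsilon_k})$ and form $\mathcal A^k$.

**Step 2:** Look for a stationary point $\hat z^k$ of

$$
\min\ f(z)\qquad\text{s.t.}\quad h(z)=0,\quad a(z)=0\ \ (a\in\mathcal A^k).\tag{3.18}
$$

If none is found, go to Step 4.

**Step 3:** If $\hat z^k\in\mathcal F$, $\mathcal A(\hat z^k)=\mathcal A^k$, and the multipliers satisfy (2.1) at $\hat z^k$, then terminate.

**Step 4:** Choose $\epsilon_{k+1}\in(0,\epsilon_k/2]$, set $k:=k+1$, and go to Step 1.

A point accepted in Step 3 is strongly stationary. In the next theorem we regard $\{z^k\}$ as continued indefinitely.

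**Theorem 3.3** *Let a subsequence of $\{z^k\}$ converge to $z^*$, and let (a) or (b) of Theorem 3.1 hold. Suppose that Step 2 returns points with $\hat z^k-z^k\to0$ along this subsequence.*

*(i) If $z^*$ is a local minimizer of (P), then so is $\hat z^k$ for all large $k$ in the subsequence.*

*(ii) In case (a), Algorithm L terminates finitely at a B-stationary point if $z^*$ is a local minimizer of (P), or if it is an isolated stationary point of (3.18) with $\mathcal A^k=\mathcal A(z^*)$.*

*Proof:* Consider large $k$ in the subsequence. By Corollary 3.1, $\mathcal A^k=\mathcal A(z^*)$. Since $\hat z^k\to z^*$, we have $\hat z^k\in\mathcal F$ and $\mathcal A(\hat z^k)=\mathcal A^k$.

(i) The function $f$ is constant along every differentiable curve of stationary points of (3.18). By (D2), all stationary points near $z^*$ therefore have the value $f(z^*)$. Thus $\hat z^k$ is a feasible point close to the local minimizer $z^*$ with the same value. It is consequently a local minimizer.

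(ii) The MPCC-LICQ holds at $\hat z^k$, so its multipliers are unique. Under the first alternative, $\hat z^k$ is a local minimizer by (i), and hence strongly stationary. Under the second, $\hat z^k=z^*$, and Theorem 3.2 applies. In both cases Step 3 accepts $\hat z^k$. $\square$

In the situations of (i) and (ii), $z^*$ is itself a stationary point of (3.18). The condition on Step 2 is therefore met, for example, by a stationary point nearest to $z^k$.

### 3.5 Identification from first-order information

Without a second-order condition, or with nonlinear constraints that violate the MPCC-LICQ, there is no universal exponent; see Section 4.2. Identification remains possible with the logarithmic threshold that Facchinei, Fischer and Kanzow [9] used near isolated stationary points. A random choice of $\omega$ removes the need for isolatedness.

**Theorem 3.4** *Fix $w>0$. For almost every $\omega>0$ the following holds. If $z^k$ is an exact stationary point of $(P_{\epsilon_k})$, $\epsilon_k\to0$ and $z^k\to z^*$, then, for all large $k$, $\mathcal A(z^*)$ consists precisely of the constraints among $g_l,G_i,H_i$ whose absolute value at $z^k$ is at most $1/|\log\epsilon_k|$.*

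*Proof:* It suffices to consider sequences in a fixed closed ball $B$ and then take a countable union of null sets. Let $\mathcal S$ be the definable set of triples $(\epsilon,\omega,z)$ such that $z\in B$ is stationary for $(P_\epsilon)$ with coefficients $\omega$. Let $\mathcal U$ be its image under $(\epsilon,\omega,z)\mapsto(\epsilon,\omega,s(z))$.

Fix $\epsilon$. Partition the corresponding fiber of $\mathcal S$ into finitely many definable $C^2$ manifolds on which $\mathcal I_g(z)$ is constant. The $z$-component of a tangent vector to such a manifold lies in $\mathcal T(z)$. With $u_j:=\log(s_j+r)$, stationarity therefore gives

$$
\mathrm df+\delta\sum_j\omega_j\,\mathrm du_j=0
$$

on the manifold. Taking the exterior derivative, we get $\sum_j\mathrm d\omega_j\wedge\mathrm du_j=0$.

The differential of the map $(\omega,u)$ thus has an isotropic image in the symplectic space $\Re^{2J}$, so its rank is at most $J$. The same is true of the map $(\omega,s)$. By (D4), $\dim\mathcal U\le J+1$. Again by (D4), the fiber of $\mathcal U$ over $\omega$ has dimension at most one for all $\omega$ outside a set of dimension less than $J$.

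For such $\omega$ and small $\epsilon$, the vectors $s(z)$ of all stationary points in $B$ lie on finitely many bounded arcs. By (D3) there is $\theta>0$ such that every component of every one of these arcs either has a positive limit or is $O(\epsilon^\theta)$.

Hence $s_j(z^*)=0$ implies $s_j(z^k)=O(\epsilon_k^\theta)$. The remaining active constraints are $O(\epsilon_k^2)$, and the inactive ones stay away from zero. The assertion follows. $\square$

## 4 Further Discussions

### 4.1 The two modifications

The following system is built from the identity $1/x-1/(1+x)=1/(x+x^2)$. The same identity is used in [1] to simulate multiplication by inversion.

Let $N\ge1$. Take the $m=3N+1$ complementary pairs of variables $(x_0,y_0)$ and $(x_j,y_j)$, $(x_j',y_j')$, $(x_j'',y_j'')$, $j=1,\dots,N$. Write $x_{N+1}$ for $y_0$, and consider

$$
\begin{gathered}
x_0=1,\\
x_j'=1+x_j,\qquad y_j''=y_j-y_j',\qquad x_j''=x_j+x_{j+1}\qquad(j=1,\dots,N).
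\end{gathered}\tag{4.1}
$$

**Proposition 4.1** *System (4.1) has exactly one positive solution in which every pair has product $\epsilon^2$. This solution converges as $\epsilon\to0$. Both $x_1$ and $y_1$ tend to zero, and*

$$
x_1=\epsilon^{2^{1-N}}.
$$

*Proof:* The equations for $x_j'$ and $y_j''$ give $x_j''=x_j+x_j^2$, so $x_{j+1}=x_j^2$. Since $x_{N+1}=y_0=\epsilon^2$, we get $x_j=\epsilon^{2^{j-N}}$. These values determine all other variables and solve the system. For $j\le N$ we have $y_j,y_j',y_j''\le\epsilon$ when $\epsilon<1$, and convergence follows. $\square$

First, take the sum of the squared residuals of (4.1) as the objective, with only the complementarity constraints. This objective is convex and quadratic, and the MPCC-LICQ holds everywhere. The point of Proposition 4.1 is the unique global minimizer of the unmodified smoothing problem.

Since $\|\min(G,H)\|\le\sqrt m\,\epsilon$, a function $c\|\min(G,H)\|^\gamma$ is not an identification function when $2^{1-N}<\gamma$. Even the inequality $x_1\le1/2$ requires $\epsilon\le2^{-2^{N-1}}$. Thus no exponent works for the unmodified method on all such problems.

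Second, impose (4.1) as constraints and let $w=(1,\dots,1)$. Then the point of Proposition 4.1 is the only feasible point of $(P_\epsilon)$, whatever the objective. It is a second-order point, because the same elimination applied to the linearized equations shows that the constraint Jacobian is nonsingular. For $N\ge2$ the conclusion of Theorem 3.1 fails. Thus genericity cannot be omitted in case (b).

Generic weights alone do not suffice either. For $f=x^N+y$ with the single pair $(x,y)$ and no logarithmic term, the minimizer has $x^{N+1}=w\epsilon^2/N$.

Finally, the rate $o(\epsilon^{2/3})$ is what separates Theorem 3.2 from failure. Consider two pairs and the convex objective

$$
f=2x_1^2-5x_1x_2+4x_2^2-y_1+3y_2 .
$$

In the unmodified problem, substitute $y_i=\epsilon^2/x_i$. At $x_1=x_2=\epsilon^{2/3}$ the gradient vanishes, and the Hessian is the positive definite matrix

$$
\begin{pmatrix}2&-5\\-5&14\end{pmatrix}.
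$$

These strict local minimizers converge to the origin. The origin is not B-stationary, since increasing $y_1$ decreases $f$.

### 4.2 The remaining assumptions

In the following examples for the modified problem, there is one pair $(x,y)$, $\omega=1$, and $N\ge2$.

(I) *The second-order condition cannot be omitted from Theorem 3.1.* Let $f=-x^N$ and eliminate $y$. At $x=t\delta^{1/N}$, the derivative of $F_\epsilon$ multiplied by $x/\delta$ tends to $1-Nt^N$, locally uniformly in $t>0$. Hence there are stationary points with $x$ of order $\epsilon^{\tau/N}$.

(II) *Case (b) does not extend to nonlinear constraints.* The constraint $y=x^N$ forces $x^{N+1}=w\epsilon^2$.

(III) *Analyticity cannot be replaced by infinite differentiability.* Let $f=e^{-1/x^2}\sin^2(1/x)$, extended by zero at $x=0$. Each of its strict local minimizers $x=1/(j\pi)$ is approximated by local minimizers of $(P_\epsilon)$ as $\epsilon\to0$. By a diagonal choice, we obtain local minimizers that converge to the origin more slowly than any prescribed threshold tending to zero with $\epsilon$.

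### 4.3 Central paths of arbitrary linear complementarity problems

Weighted central paths of monotone and sufficient linear complementarity problems converge at least as fast as the square root of the path parameter [15, 21]. Lemma 3.2 gives the same rate for arbitrary matrices when the weights are generic.

**Corollary 4.1** *Let $A,B\in\Re^{m\times m}$ be such that $(A,B)$ has rank $m$. Let $b\in\Re^m$, and let $w$ be generic for these data. If positive vectors $z^k=(x^k,y^k)$ satisfy*

$$
Ax^k+By^k=b,\qquad x_i^ky_i^k=w_i\epsilon_k^2\quad(i=1,\dots,m)
$$

*and converge to $z^*$ as $\epsilon_k\to0$, then $\|z^k-z^*\|=O(\epsilon_k)$.*

*Proof:* Suppose not. Apply (D2) with $\epsilon/\|z-z^*\|$ as an additional coordinate. This gives a feasible arc converging to $z^*$ with $\|z-z^*\|/\epsilon\to\infty$.

The space $\mathcal V$ has dimension $m$. By Lemma 3.2(i), the equations in (3.4) therefore have a unique solution, and this solution is $\dot z$. Lemma 3.2(ii) gives $\dot z=O(\epsilon)$, so $z-z^*=O(\epsilon)$. This is a contradiction. $\square$

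Proposition 4.1 shows that the conclusion fails for equal weights.

## 5 Conclusions

For analytic MPCCs, a vanishing logarithmic term makes asymptotically weak nondegeneracy unnecessary for active set identification. At second-order points of the modified smoothing problem, the active constraints vanish with an exponent that does not depend on the problem. This holds under the MPCC-LICQ, and also for arbitrary affine constraints when the weights are generic.

The results are asymptotic. They do not estimate the value of $\epsilon$ at which identification begins, and we have not tested the method numerically. We also do not know whether the MPCC-LICQ in case (a) can be weakened to a Mangasarian–Fromovitz condition.
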